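# Local Minima of Individual Singular Values on Affine Families of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdifferential formulae of Lewis and Sendov reduce the first-order analysis of the $k$th singular value $\sigma_k$ to diagonal matrices. We measure how badly this reduction fails for minimization over an affine family with $d$ parameters. For diagonal families the number of local minima is bounded in terms of $k$ and $d$ alone. For families of $n\times m$ matrices, $n\le m$, whose increments have rank at most $r$, we prove the upper bound $(d+1)2^dnr^d$ and construct examples with $c_d\,nr^{d-1}\min\{k,r\}$ local minima. The examples require $k\ge\max\{2,d\}$, and $r\ge2$ if $d=1$ or $r\ge 8d^2$ if $d\ge2$. For fixed $d$ the bounds agree up to a constant whenever $k$ is at least a fixed fraction of $r$. In particular, the maximum has order $n^{d+1}$ for the smallest singular value, and order $n$ for $\sigma_2$ along a direction of rank two. We also show that the functions defining the distances to instability and to uncontrollability can have order $n^2$ and $n^3$ local minima respectively, and no more.

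**Mathematics Subject Classifications (2020):** Primary 15A18, 90C26; secondary 49J52, 14P25, 93B35.

**Key words:** singular values, local minima, order statistics, affine matrix family, secular equation, pseudospectra.

## 1. Introduction

Lewis and Sendov [9] computed the subdifferentials of the $k$th largest singular value $\sigma_k$ from those of the $k$th absolute order statistic of a vector. By their formulae, the critical points of the two functions correspond. Their proof of Lidskii's theorem carries the analogy to line segments, along which singular values obey the same majorization bounds as for diagonal matrices. In applications one usually minimizes $\sigma_k$ over an affine family
$$A(x)=A_0+x_1A_1+\dots+x_dA_d,$$
and it is natural to ask whether diagonal matrices remain a faithful model.

The diagonal case is well understood. A theorem of Clarkson [5] bounds the number of local minima by $\binom{k+d-1}{d}$, whatever the size of the matrices. On a line, for example, $\sigma_2$ has at most two.

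We show that no such bound survives for general matrices. Suppose the matrices are $n\times m$ with $n\le m$, and that $A(x)-A(0)$ always has rank at most $r\le n$. If $N$ denotes the largest possible number of local minima of $\sigma_k\circ A$, in the sense defined in Section 2, then
$$c_d\,n\,r^{d-1}\min\{k,r\}\ \le\ N\ \le\ (d+1)2^d\,n\,r^d. \tag{1}$$
The upper bound always holds. The lower bound holds for $k\ge\max\{2,d\}$, with $r\ge 2$ when $d=1$ and $r\ge8d^2$ otherwise.

On a line there is thus a sharp threshold. If $k=1$ or $r=1$ there is at most one local minimum, while $k=r=2$ already allows $\lfloor n/2\rfloor-1$ of them. For the smallest singular value and fixed $d$, the maximum has order $n^{d+1}$, against $O(n^d)$ for diagonal families. When $k$ is much smaller than $r$, the two sides of (1) differ by a factor of order $r/k$. We do not close this gap.

The upper bound is a Bézout count. Critical points of eigenvalue curves have been counted algebraically before; see [12]. The main contribution is the lower bound. We know of no earlier example of a singular value with superlinearly many local minima on a line.

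Section 2 collects the tools and Section 3 proves the upper bounds. Section 4 contains the main construction, in which the constant part of a matrix is used to prescribe many sublevel sets of one singular value. Section 5 adapts it to small $k$, and Section 6 assembles (1). The last section treats three functions from control theory.

## 2. Definitions and Preliminary Results

We write $M_{n,m}$ for the real $n\times m$ matrices, $M_n$ for $M_{n,n}$, and $S(n)$ for the symmetric matrices in $M_n$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are listed in nonincreasing order. The *variation rank* of an affine matrix family $A$ is
$$\max_x\ \operatorname{rank}\,(A(x)-A(0)).$$
Convergence of functions always means uniform convergence on compact sets.

Let $g:\mathbb R^d\to\mathbb R$ be continuous.

- A *local minimum* of $g$ is a nonempty compact connected set on which $g$ is constant, and which has a neighbourhood at whose other points $g$ is strictly larger. Strict local minimizers are the one-point examples. A *local maximum* of $g$ is a local minimum of $-g$.
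- A *well* of $g$ *at level* $s$ is a bounded open set $U$ such that $g>s$ on the boundary of $U$, while $g(x_U)<s$ at some point $x_U\in U$.

LEMMA 2.1 (Wells). *A continuous semialgebraic function $g$ has at least $N$ local minima if and only if it has $N$ pairwise disjoint wells.*

*Proof.* Let $U$ be a well and let $v$ be the minimum of $g$ over its closure. The set $\{g=v\}$ has finitely many connected components. Any component that meets $U$ misses the boundary of $U$, so it lies in $U$ and is a local minimum.

Conversely, a local minimum is a connected component of a level set. Distinct local minima are therefore disjoint compact sets, and sufficiently small neighbourhoods of $N$ of them are disjoint wells. □

We shall use two properties of wells without further comment. They are unchanged when $g$ is composed with a continuous strictly increasing function. Also, if $g_L\to g$, then any finitely many wells of $g$ are wells of $g_L$, at the same levels, for large $L$.

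LEMMA 2.2 (Padding). *Let $F:\mathbb R^d\to M_\nu$ be affine and suppose $\sigma_j\circ F$ has $N$ disjoint wells. If $k\ge j$, $n-k\ge\nu-j$ and $m\ge n$, then there is an affine $A:\mathbb R^d\to M_{n,m}$ of the same variation rank such that $\sigma_k\circ A$ has $N$ disjoint wells.*

*Proof.* Append zero rows and columns to $LI_{k-j}\oplus F(x)$. For large $L$ we have $\sigma_k\circ A=\sigma_j\circ F$ on the closures of the wells. □

The following results are known.

CLARKSON'S THEOREM. *The $k$th largest of finitely many affine functions on $\mathbb R^d$, in general position, has at most $\binom{k+d-1}{d}$ local minima.*

(See [5].) For a diagonal family with entries $a_i(x)$, the function $\sigma_k$ is the $k$th largest of the functions $\pm a_i(x)$. Wells survive perturbation, so the bound holds for every diagonal family. We use this only for comparison.

NUIJ'S LEMMA. *If a real polynomial $P(\mu)$ of degree $n$ has only real roots and $\epsilon>0$, then $(1+\epsilon\,d/d\mu)^{n-1}P$ has $n$ distinct real roots.*

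(See [11].)

BÉZOUT'S THEOREM. *A system of $d+1$ polynomial equations in $(x,\mu)\in\mathbb C^d\times\mathbb C$, each of degree at most $a$ in $x$ and at most $b$ in $\mu$, has at most $(d+1)a^db$ isolated solutions. The same bound holds for forms of bidegree $(a,b)$ on $\mathbb P^d\times\mathbb P^1$.*

(See, for example, [10].)

RELATIVE PERTURBATION THEOREM. *For invertible $U$ and $V$,*
$$\frac{\sigma_j(X)}{\|U^{-1}\|\,\|V^{-1}\|}\le\sigma_j(UXV)\le\|U\|\,\|V\|\,\sigma_j(X),$$
*where the norm is the spectral norm. If $X$ is symmetric, then $\lambda_j(U^TXU)=\alpha_j\lambda_j(X)$ for some $\alpha_j\in[\|U^{-1}\|^{-2},\|U\|^2]$.*

(Both parts follow from the Courant–Fischer formula. The second is Ostrowski's theorem; see [8].)

## 3. Upper Bounds

The results of this section also hold for complex matrices depending on real parameters. In the proofs one replaces transposes by adjoints and orthogonal matrices by unitary ones. Throughout, $1\le k,r\le n\le m$.

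THEOREM 3.1 (Upper Bound). *If $A:\mathbb R^d\to M_{n,m}$ is affine with variation rank at most $r$, then $\sigma_k\circ A$ has at most $(d+1)2^dnr^d$ local minima.*

*Proof.* Put $P(x,\mu)=\det(\mu I-A(x)A(x)^T)$. Fix $h\in\mathbb R^d$. After an orthogonal change of rows, only the first $r$ rows of $A(th)$ depend on $t$. Expanding the determinant shows that $P(th,\mu)$ has degree at most $2r$ in $t$. Since $h$ is arbitrary, $P$ has degree at most $2r$ in $x$.

Suppose $\sigma_k\circ A$ has $N$ disjoint wells. By Nuij's Lemma, the polynomial $P_\epsilon=(1+\epsilon\partial_\mu)^{n-1}P$ has $n$ simple real roots in $\mu$ for every $x$. Its $k$th largest root $\mu_k(x)$ is analytic in $x$ and converges to $\sigma_k(A(x))^2$ as $\epsilon\to0$. Fix $\epsilon$ so small that $\mu_k$ has the same $N$ wells.

By Sard's theorem we may choose a regular value $c$ of $\nabla\mu_k$ so small that $\mu_k(x)-\langle c,x\rangle$ also has these wells. Each well then contains a point $x$ at which $\nabla\mu_k(x)=c$ and $\nabla^2\mu_k(x)$ is invertible. The pair $(x,\mu_k(x))$ solves
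$$P_\epsilon=0,\qquad \nabla_xP_\epsilon+c\,\partial_\mu P_\epsilon=0. \tag{2}$$

Near this pair, $P_\epsilon$ is the product of $\mu-\mu_k(x)$ and a nonvanishing analytic function. Hence the left side of (2) is an invertible matrix function times the vector $(\mu-\mu_k(x),\,c-\nabla\mu_k(x))$. Its Jacobian at the solution is therefore invertible, and the solution is isolated in $\mathbb C^{d+1}$. Bézout's Theorem gives $N\le(d+1)(2r)^dn$. □

On a line we can also account for the critical points of the other singular values.

THEOREM 3.2 (Upper Bound on a Line). *If $X,Y\in M_{n,m}$ and $\operatorname{rank}Y\le r$, then $t\mapsto\sigma_k(X+tY)$ has at most $2(r-1)n+1$ local minima.*

*Proof.* Suppose there are $N\ge1$ disjoint wells. We may assume that only the first $r$ rows of $Y$ are nonzero. Let $\tilde A(t_0,t_1)$ consist of the first $r$ rows of $t_0X+t_1Y$, followed by the last $n-r$ rows of $X$. For $\eta>0$ put
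$$W=(t_0^2+\eta t_1^2)I_r\oplus I_{n-r},\qquad P(t_0,t_1,\mu)=\det(\mu W-\tilde A\tilde A^T).$$
This polynomial is homogeneous of degree $2r$ in $(t_0,t_1)$. At each point of the real projective line it has degree $n$ in $\mu$, with only real roots. As $\eta\to0$, its $k$th root at $(1,t)$ converges to $\sigma_k(X+tY)^2$. Fix $\eta$ so small that the wells persist.

Apply Nuij's Lemma with a small $\epsilon$, so that the roots become simple everywhere on the real projective line. By compactness, this property and the wells survive a further small change of coefficients. We may therefore assume that $\partial_{t_0}P$ and $\partial_{t_1}P$, regarded as forms of bidegree $(2r-1,n)$, have no common factor. Indeed, this condition is Zariski open and holds for $t_0^{2r}\mu^n+t_1^{2r}$. The two forms then have at most $2(2r-1)n$ common zeros.

The roots $\mu_1>\dots>\mu_n$ are smooth functions on a circle, and each of their critical points gives a different common zero. Every root has at least two critical points. The root $\mu_k$ has at least $2N$, namely a minimizer in each well and a maximizer between consecutive ones. Thus
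$$2N+2(n-1)\le2(2r-1)n.\qquad\square$$

## 4. Lower Bounds – Prescribing Sublevel Sets

The factor $r^d$ in Theorem 3.1 reflects the degree of a single level set. The factor $n$ suggests that about $n$ different levels might each contribute their own wells. We now arrange this.

### 4.1. A PRELIMINARY RESULT

The next lemma applies the secular equation for a rank-one update [7] at widely separated scales. The separation of scales is in the spirit of Viro's patchworking [13].

Let $b^1,\dots,b^\ell$ be continuous real or complex vector functions on $\mathbb R^d$, and put
$$Q_j=\sum_{i=j}^{\ell}\|b^i\|^2 .$$
For $0<\epsilon<1$ let $\delta_i=\epsilon^{2(\ell-i+1)}$, and define
$$\Delta=\bigoplus_{i=1}^\ell\sqrt{1-\delta_i}\,I,\qquad b(x)=\bigoplus_{i=1}^\ell\sqrt{\delta_i}\,b^i(x),\qquad s_j=\sqrt{1+\epsilon\delta_j}. \tag{3}$$
The $i$th identity block has the size of $b^i$.

LEMMA 4.1 (Prescribed Sublevel Sets). *For each $j$ there are functions $Q_j^\epsilon$, converging to $Q_j$ as $\epsilon\to0$, such that $\sigma_1([\Delta\ \ b(x)])-s_j$ has the same sign as $Q_j^\epsilon(x)-1$ for every $x$.*

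*Proof.* We have $\sigma_1([\Delta\ \ b])^2=\lambda_1(\Delta^2+bb^*)$. The matrix $s_j^2I-\Delta^2$ is positive definite, so $s_j^2I-\Delta^2-bb^*$ is congruent to $I-vv^*$, where $v=(s_j^2I-\Delta^2)^{-1/2}b$. The assertion about signs therefore holds with
$$Q_j^\epsilon=\|v\|^2=\sum_{i=1}^\ell\frac{\delta_i}{\epsilon\delta_j+\delta_i}\,\|b^i\|^2 .$$
The $i$th coefficient equals $(1+\epsilon^{2(i-j)+1})^{-1}$. It tends to $1$ if $i\ge j$ and to $0$ if $i<j$. □

We choose the $Q_j$ from sums of Chebyshev polynomials, as in Chmutov's hypersurfaces with many nodes (see [1]). Translating these sums places the wells of different levels in different regions.

Fix $q\ge1$ and let $T$ be the Chebyshev polynomial of degree $2q+1$. It is odd, satisfies $|T|\le1$ on $[-1,1]$, and increases strictly on $[1,\infty)$ from $T(1)=1$. Consequently
$$T(t+2)>T(t)\quad\text{for all }t\in\mathbb R. \tag{4}$$
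For $t\ge-1$ this follows from the listed properties, and for $t<-1$ it follows by oddness.

The polynomial $T$ equals $1$ at $q+1$ points of $[-1,1]$. Let $J_1,\dots,J_q$ be the open intervals between consecutive such points. Each contains a point where $T=-1$.

Call a square matrix function *$q$-admissible* if all its columns but the last are constant, and each entry of the last column is a polynomial of degree at most $q+1$ in one of the variables $x_1,\dots,x_d$.

PROPOSITION 4.2. *Let $d,q,\ell\ge1$ and choose a sign $\pm$. There is a $q$-admissible $K:\mathbb R^d\to M_{2d\ell+1}$, with $q$-admissible inverse, such that $\pm\sigma_1\circ K$ has $\ell q^d$ disjoint wells, of which $q^d$ are at a common level.*

*Proof.* Put
$$R_j(x)=\sum_{i=1}^dT(x_i-2j)\pm(d-1),\qquad j=1,\dots,\ell.$$
For the plus sign, consider the $\ell q^d$ disjoint open boxes
$$(2j+J_{a_1})\times\dots\times(2j+J_{a_d}),\qquad 1\le j\le\ell,\quad 1\le a_i\le q.$$
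A box with index $j$ contains a point where $R_j=-1$, and $R_j\ge1$ on its boundary. For the minus sign, replace each $J_a$ by $-J_a$. Then each box with index $j$ contains a point where $R_j=1$, and $R_j\le-1$ on its boundary.

Choose $\eta>0$ such that $E(x)=\eta\sum_ix_i^{2q+2}$ is at most $1/2$ on all the boxes. For large $\gamma$ define
$$Q_j=1+(R_j+E)/\gamma,\quad j\le\ell,\qquad Q_{\ell+1}=0.$$
Each difference $Q_j-Q_{j+1}$ is a sum of $d$ nonnegative univariate polynomials of degree at most $2q+2$. For $j<\ell$ this follows from (4). For $j=\ell$ it holds when $\gamma$ is large, because $T(t-2\ell)+\eta t^{2q+2}$ is bounded below.

A nonnegative univariate polynomial is a sum of two squares. Hence $Q_j-Q_{j+1}=\|b^j\|^2$, where $b^j$ has $2d$ entries, each a univariate polynomial of degree at most $q+1$.

Apply Lemma 4.1. For small $\epsilon$, every box with index $j$ is a well of $\pm\sigma_1([\Delta\ \ b(x)])$ at level $\pm s_j$. The same is true of $\pm\sigma_1(K(x))$, where
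$$K(x)=\begin{pmatrix}\Delta&b(x)\\0&\zeta\end{pmatrix}$$
and $\zeta>0$ is small. Both $K$ and
$$K(x)^{-1}=\begin{pmatrix}\Delta^{-1}&-\Delta^{-1}b(x)/\zeta\\0&1/\zeta\end{pmatrix}$$
are $q$-admissible. □

### 4.2. AFFINE FAMILIES

A companion-type linearization now removes the higher powers. Only one column varies, so its cost does not depend on $\ell$.

LEMMA 4.3 (Linearization). *Let $K:\mathbb R^d\to M_p$ be $q$-admissible. There are affine families $F_L:\mathbb R^d\to M_{p+dq}$, constant outside their last $dq+1$ columns, such that*
$$\sigma_{dq+j}\circ F_L\to\sigma_j\circ K\quad\text{as }L\to\infty,\qquad j=1,\dots,p.$$

*Proof.* Write the last column of $K(x)-K(0)$ as $\sum_{i=1}^d\sum_{a=0}^q\beta_{ia}x_i^{a+1}$, with $\beta_{ia}\in\mathbb R^p$. Let $u\in\mathbb R^p$ and $v=(v_{ia})_{1\le i\le d,\,1\le a\le q}$, and set $v_{i0}=u_p$. Define
$$F(x)(u,v)=\Big(K(0)u+\sum_{i=1}^d\sum_{a=0}^q\beta_{ia}x_iv_{ia},\ \ (v_{ia}-x_iv_{i,a-1})_{1\le i\le d,\,1\le a\le q}\Big).$$
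This family is affine, and only the columns belonging to $u_p$ and $v$ vary. In the corresponding block decomposition, $F_{22}$ is triangular with unit diagonal. The second component vanishes exactly when $v_{ia}=x_i^au_p$ for all $i$ and $a$. Thus $F_{11}-F_{12}F_{22}^{-1}F_{21}=K$.

Now put
$$F_L=\begin{pmatrix}F_{11}&LF_{12}\\LF_{21}&L^2F_{22}\end{pmatrix}
=\begin{pmatrix}I&L^{-1}F_{12}F_{22}^{-1}\\0&I\end{pmatrix}
\begin{pmatrix}K&0\\0&L^2F_{22}\end{pmatrix}
\begin{pmatrix}I&0\\L^{-1}F_{22}^{-1}F_{21}&I\end{pmatrix}.$$
The outer factors converge to the identity, and the $dq$ singular values of $L^2F_{22}$ tend to infinity, uniformly on compact sets. The Relative Perturbation Theorem completes the proof. □

THEOREM 4.4 (Basic Construction). *Let $d,q,\ell\ge1$, $\rho=dq+1$ and $\nu=\rho+2d\ell$. Choose $j\in\{\rho,\nu\}$ and a sign $\pm$. There is an affine $F:\mathbb R^d\to M_\nu$, constant outside its last $\rho$ columns, such that $\pm\sigma_j\circ F$ has $\ell q^d$ disjoint wells, of which $q^d$ are at a common level.*

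*Proof.* For $j=\rho$, apply Lemma 4.3 to the matrix $K$ of Proposition 4.2. For $j=\nu$, take $K$ with the opposite sign and apply the lemma to $K^{-1}$, whose smallest singular value is $1/\sigma_1(K)$. □

*Remark 4.5.* These local minima are not caused by nonsmoothness. If $\ell\ge2$, then $b^1$ never vanishes, by (4). By interlacing,
$$\sigma_1([\Delta\ \ b])^2\ge1-\delta_1+\delta_1\|b^1\|^2>\sigma_1(\Delta)^2\ge\sigma_2([\Delta\ \ b])^2 .$$
On the closures of the wells this gap survives the later approximations. We may thus take $\sigma_j(F(x))$ to be simple, and hence analytic, throughout the wells.

## 5. Lower Bounds – the Case of a Small Index

Theorem 4.4 needs an index at least as large as $\rho$. When $d\ge2$ we can avoid this by using one parameter to represent the squared norm of the others.

LEMMA 5.1 (Lifting to a Paraboloid). *Let $F:\mathbb R^e\to M_\nu$ be affine and constant outside its last $\rho$ columns. Let $\Pi$ be the projection of $\mathbb R^{\nu+e\rho}$ onto its last $(e+1)\rho$ coordinates. There are a constant $c>0$ and affine families $H_L:\mathbb R^e\to S(\nu+e\rho)$ such that*
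$$\lambda_{\min}\big(H_L(y)+\|y\|^2\Pi\big)\to c\,\sigma_\nu(F(y))^2\quad\text{as }L\to\infty,$$
*and $(I-\Pi)H_L(y)(I-\Pi)$ does not depend on $y$.*

*Proof.* Let $Z(y)u=y\otimes u'$, where $u'$ consists of the last $\rho$ coordinates of $u$. Then $F(y)=F_0+GZ(y)$ for constant matrices $F_0$ and $G$. Moreover $Z^TZ=\|y\|^2\Pi_0$, where $\Pi_0$ projects $\mathbb R^\nu$ onto those coordinates.

After multiplying $F$ by a positive constant we may assume $\|G\|\le1$. Put
$$H=F_0^TF_0+F_0^TGZ+Z^TG^TF_0,\qquad V=(I-G^TG)^{1/2}Z.$$
Both are affine in $y$, and $F^TF=H+\|y\|^2\Pi_0-V^TV$. Define
$$H_L=\begin{pmatrix}H&LV^T\\LV&L^2I\end{pmatrix}.$$
By block elimination, $H_L+\|y\|^2\Pi$ is congruent to
$$\Big(H+\|y\|^2\Pi_0-\frac{L^2}{L^2+\|y\|^2}V^TV\Big)\oplus(L^2+\|y\|^2)I,$$
through a matrix converging to the identity. The first summand converges to $F^TF$, so the limit follows from the Relative Perturbation Theorem. The last assertion holds because $Z=Z\Pi_0$. □

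We next confine the parameters to $h$ thin shells around the paraboloid. Each shell carries its own copy of every well.

THEOREM 5.2 (Shells). *Let $d\ge2$, let $h,q,\ell\ge1$, and put $\rho=(d-1)q+1$. There is an affine family $A$ on $\mathbb R^d$ of square matrices of size $2dh+d\rho+2(d-1)\ell$, with variation rank at most $2dh+2d\rho$, such that $\sigma_{dh}\circ A$ has $h\ell q^{d-1}$ disjoint wells.*

*Proof.* Put $e=d-1$. Write $x=(y,w)\in\mathbb R^e\times\mathbb R$ and $\theta=w-\|y\|^2$.

Theorem 4.4 gives a family $F$ on $\mathbb R^e$, of size $\nu=\rho+2e\ell$, for which $-\sigma_\nu\circ F$ has $\ell q^e$ disjoint wells $U$. Take $H_L$ from Lemma 5.1 and set
$$B(y,w)=-H_L(y)-w\Pi,\qquad g=\lambda_1\circ B.$$
The family $B$ has size $d\rho+2e\ell$ and variation rank at most $2d\rho$. For large $L$, the sets $U$ are wells of $y\mapsto g(y,\|y\|^2)$. By continuity there is $\eta>0$ such that, for every $U$,
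$$g(y_U,\|y_U\|^2+\theta')<g(y,\|y\|^2+\theta'') \tag{5}$$
whenever $y$ is on the boundary of $U$ and $\theta',\theta''\in[0,4h\eta]$.

The matrix
$$C_a(y,w)=\begin{pmatrix}w-a&y^T\\y&I_e\end{pmatrix}$$
is congruent to $(\theta-a)\oplus I_e$. Consider
$$W=\bigoplus_{j=0}^{h-1}\big((-C_{(4j+1)\eta})\oplus C_{(4j+3)\eta}\big),$$
which has size $2dh$. Its $j$th summand has $d-1$ positive eigenvalues when $(4j+1)\eta\le\theta\le(4j+3)\eta$, and $d$ otherwise. These intervals are disjoint, so:

- $\lambda_{dh-1}(W)>0$ everywhere;
- $\lambda_{dh}(W)>0$ when $\theta=4j\eta$ with $0\le j\le h$;
- $\lambda_{dh}(W)<0$ when $\theta=(4j+2)\eta$ with $0\le j<h$, since $W$ is invertible there.

Consider the $h\ell q^e$ disjoint bounded open sets
$$U_j=\{(y,w): y\in U,\ 4j\eta<\theta<4(j+1)\eta\},\qquad 0\le j<h.$$
For large $\gamma$, on their closures,
$$\lambda_{dh}(\gamma W\oplus B)=\max\{\gamma\lambda_{dh}(W),\,g\}.$$
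At the point of $U_j$ with $y=y_U$ and $\theta=(4j+2)\eta$, this function equals $g$ for large $\gamma$. It is larger on the boundary of $U_j$. Indeed, where $y$ is on the boundary of $U$ this follows from (5), and on the remaining two faces $\gamma\lambda_{dh}(W)$ is as large as we please. Thus each $U_j$ is a well.

Finally, add a multiple of the identity large enough to make $\gamma W\oplus B$ positive definite on the closures of these wells. There its eigenvalues are its singular values. □

## 6. The Number of Local Minima of an Individual Singular Value

THEOREM 6.1 (Local Minima). *Let $d\ge1$ and $1\le k,r\le n\le m$. Let $N$ be the largest number of local minima of $\sigma_k\circ A$, over affine families $A:\mathbb R^d\to M_{n,m}$ of variation rank at most $r$. Then*
$$N\le(d+1)2^d\,n\,r^d .$$
*Suppose in addition that $k\ge\max\{2,d\}$, and that $r\ge2$ if $d=1$ or $r\ge8d^2$ if $d\ge2$. Then*
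$$N\ge c_d\,n\,r^{d-1}\min\{k,r\},$$
*where $c_d>0$ depends only on $d$.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, by Lemmas 2.1 and 2.2, it suffices to find a square family with enough wells that can be padded.

If $d=1$ and $n<8$, padding the $1\times1$ family $F(t)=t$ gives one well, which suffices for small $c_1$. In all other cases $n\ge8d$. Each floor below is then at least $1$, and hence at least half its argument.

Suppose first that $k>n/2$. Use Theorem 4.4 with $j=\nu$, the plus sign, and
$$q=\Big\lfloor\frac{\min\{r-1,\,k/4\}}{d}\Big\rfloor,\qquad\ell=\Big\lfloor\frac k{4d}\Big\rfloor.$$
Then $\rho\le r$ and $\nu\le k/4+1+k/2\le k$, so the family can be padded. Since $\min\{r-1,k/4\}\ge r/8$, it has $\ell q^d\ge c_dnr^d$ wells.

Suppose next that $k\le n/2$ and $d=1$. Use Theorem 4.4 with $j=\rho$, the plus sign, $q=\min\{k,r\}-1$ and $\ell=\lfloor n/4\rfloor$. Then $\rho=\min\{k,r\}$ and $\nu-\rho=2\ell\le n-k$. The number of wells is $\ell q\ge n\min\{k,r\}/16$.

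Suppose finally that $k\le n/2$ and $d\ge2$. Use Theorem 5.2 with
$$h=\Big\lfloor\frac{\min\{k,\,r/8\}}d\Big\rfloor,\qquad q=\Big\lfloor\frac r{8d^2}\Big\rfloor,\qquad\ell=\Big\lfloor\frac n{16d}\Big\rfloor.$$
Here $dh\le k$, $2dh\le r/4$ and $d\rho\le d^2q\le r/8$. The variation rank is at most $r/2$, and the size is at most $n/4+n/8+n/8\le n-k$. The family can therefore be padded, and it has $h\ell q^{d-1}\ge c_dnr^{d-1}\min\{k,r\}$ wells. □

Taking $k=r=n$ shows that, for fixed $d$, the maximum for the smallest singular value has order $n^{d+1}$. On a line the constants are explicit.

COROLLARY 6.2 (Lines). *Let $2\le r\le n\le m$ and $k\in\{r,n\}$. The largest number $N$ of local minima of $t\mapsto\sigma_k(X+tY)$, over $X,Y\in M_{n,m}$ with $\operatorname{rank}Y\le r$, satisfies*
$$(r-1)\Big\lfloor\frac{n-r}2\Big\rfloor\le N\le2(r-1)n+1 .$$

*Proof.* The upper bound is Theorem 3.2. When the lower bound is positive, use Theorem 4.4 with $d=1$, $q=r-1$ and $\ell=\lfloor(n-r)/2\rfloor$, and pad. □

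Neither $k\ge2$ nor $r\ge2$ can be dropped on a line. The function $\sigma_1$ is convex, and for $r=1$ Theorem 3.2 allows only one local minimum.

*Remark 6.3.* The simplest case left open is $\sigma_2$ on a line with no rank restriction, where the maximum lies between $\lfloor n/2\rfloor-1$ and $2n(n-1)+1$. Note also that the scales in (3) make many of our wells extremely shallow. We make no claim about the number of local minima of a prescribed depth.

## 7. Frequency Responses and Pseudospectra

The families that occur in control theory are highly structured, but the same phenomenon occurs for them.

A real system with $p$ states has transfer matrix $G(s)=C(sI-A)^{-1}B+D$, where $A\in M_p$. The system, or the matrix $A$, is *stable* if all eigenvalues of $A$ have negative real part. Its $H_\infty$ norm is then the supremum of $\sigma_1(G(i\omega))$ over real $\omega$; see [2].

COROLLARY 7.1 (Frequency Response). *For all $q,\ell\ge1$ there is a stable real system with $2q+1$ states, $\ell$ outputs and $\ell+1$ inputs for which $\sigma_1(G(i\omega))$ has at least $q\ell$ local maxima in $\omega>0$. In particular, three states allow arbitrarily many local maxima when the numbers of inputs and outputs are unrestricted.*

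*Proof.* Write $t=\omega^2$ and $R_j(t)=T(t-2j)$. Choose $\gamma>0$ such that $(1+t)^{2q+1}+R_\ell(t)/\gamma\ge0$ for $t\ge0$.

By spectral factorization, a real polynomial in $t$ that is nonnegative on $[0,\infty)$ equals $|\beta(i\omega)|^2$ for a real polynomial $\beta$ of the same degree. Using (4), choose real polynomials $\beta_j$ of degree at most $2q+1$ with
$$|\beta_j(i\omega)|^2=\frac{R_j(t)-R_{j+1}(t)}\gamma\quad(j<\ell),\qquad|\beta_\ell(i\omega)|^2=(1+t)^{2q+1}+\frac{R_\ell(t)}\gamma .$$

Let $b^j(s)=\beta_j(s)/(s+1)^{2q+1}$, and let $G(s)=[\Delta\ \ b(s)]$ as in (3). The only nonconstant column of $G$ is proper, with denominator $(s+1)^{2q+1}$. Its companion realization is therefore stable and has $2q+1$ states.

On the imaginary axis,
$$Q_j-1=\frac{R_j(t)}{\gamma(1+t)^{2q+1}}.$$
By Lemma 4.1, for small $\epsilon$ the $q\ell$ disjoint intervals $\{\omega>0:\omega^2\in2j-J_a\}$ are wells of $-\sigma_1(G(i\omega))$. □

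The distance from a stable matrix $A\in M_n$ to the unstable complex matrices is the minimum of $\sigma_n(A-i\omega I)$ over real $\omega$; see [4]. For normal $A$ this function has at most $n$ local minima.

COROLLARY 7.2 (Distance to Instability). *For every complex $n\times n$ matrix $A$, the function $\omega\mapsto\sigma_n(A-i\omega I)$ has at most $2n(n-1)+1$ local minima. For every $n\ge6$ there is a stable real $A$ for which it has at least $2\lfloor(n-2)/4\rfloor^2$.*

*Proof.* The upper bound is the complex version of Theorem 3.2.

For the lower bound, let $(A_0,B,C,D)$ be the system of Corollary 7.1 with $q=\ell=\lfloor(n-2)/4\rfloor$. The function $-\sigma_1(G(i\omega))$ is even, so it has $2q^2$ disjoint wells. For $a,L>0$ put
$$A=\begin{pmatrix}-aI&LC&L^2D\\0&A_0&LB\\0&0&-aI\end{pmatrix}\oplus(-I_{n-4q-2}).$$
This matrix is stable. The $(1,3)$ block of $(sI-A)^{-1}$ is $L^2(s+a)^{-2}G(s)$, and on the imaginary axis all other blocks are $O(L)$. Hence
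$$\frac{a^2}{L^2\,\sigma_n(A-i\omega I)}\to\frac{a^2}{a^2+\omega^2}\,\sigma_1(G(i\omega))\quad\text{as }L\to\infty .$$
Choose $a$ large and then $L$ large. □

For a pair of complex matrices $(A,B)$ with $A$ of size $n\times n$, the distance to uncontrollability is the minimum over $z\in\mathbb C$ of
$$\tau(z)=\sigma_n([A-zI\ \ B]);$$
see [6]. The sublevel sets of $\tau$ are rectangular pseudospectra. Burke, Lewis and Overton [3] bounded the number of their connected components by a quadratic function of the matrix size. The last result shows that quadratic growth occurs, and that the number of local minima can be larger by a further factor of order $n$.

COROLLARY 7.3 (Distance to Uncontrollability). *The function $\tau$ always has at most $12n^3$ local minima. For $n\ge21$ and $q=\lfloor(n-3)/18\rfloor$, there are complex $n\times n$ matrices $A$ and $B$ for which $\tau$ has at least $q^3$ local minima and some sublevel set of $\tau$ has at least $q^2$ connected components.*

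*Proof.* The upper bound is the complex version of Theorem 3.1 with $d=2$ and $r=n$.

Take $F$ from Theorem 4.4 with $d=2$, $\ell=q$, $j=\nu=6q+1$ and the plus sign. Apply Lemma 5.1 with $e=2$, treating all $\nu$ columns as variable, so that $\Pi=I$. The resulting family has size $18q+3$. Extend it to size $n$ by a direct summand equal to a large multiple of the identity. We obtain $H_0,H_1,H_2\in S(n)$ such that
$$g(y)=\|y\|^2+\lambda_{\min}(H_0+y_1H_1+y_2H_2)$$
has $q^3$ disjoint wells, of which $q^2$ are at a common level $s$.

Put $A=-(H_1+iH_2)/2$ and $B=(H_0-AA^*+\gamma I)^{1/2}$, with $\gamma$ large. For $z=y_1+iy_2$,
$$(A-zI)(A-zI)^*+BB^*=H_0+y_1H_1+y_2H_2+(\|y\|^2+\gamma)I .$$
Thus $\tau^2=g+\gamma$, and $\tau$ has at least $q^3$ local minima. Each well at level $s$ contains a different connected component of $\{g\le s\}$, which is a sublevel set of $\tau$. □
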